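# On the reduction of duality gap for strengthened SDP relaxations of box constrained quadratic programs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Xia, Sun, Li, and Zheng showed that the basic semidefinite programming (SDP) bound for a box constrained quadratic program, when not exact, can be raised in polynomial time if the optimal dual matrix has fixed nullity. We extend this reduction to SDP relaxations strengthened by arbitrary quadratic inequalities valid on the box, and we guarantee a fraction of the true gap. A dual solution of such a relaxation writes the objective as the sum of the bound, a nonnegative convex quadratic, and a quadratic that is nonnegative on the box. Let $r$ and $\xi$ be the nullity and the least positive eigenvalue of the matrix of the first quadratic, and let $B$ be the matrix of the second. For an instance and a dual solution given by rational data of size $L$, we close at least the fraction $(1-\varepsilon)\min\{1,\xi/\|B\|\}$ of the gap in time $(L/\varepsilon)^{O(r+1)}$. Linear equality constraints cause no loss. The fraction is best possible unless P = NP, and the order of the exponent is best possible under the exponential time hypothesis.

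**Key words.** box constrained quadratic program, semidefinite relaxation, valid inequalities, duality gap, hyperplane arrangement

**AMS subject classifications.** 90C20, 90C22, 90C26, 90C60

## 1. Introduction

We study lower bounds for the problem

$$
(P_e)\qquad \min\{f(x)=x^TQx+2c^Tx+c_0 \mid Ax=b,\ x\in[-1,1]^n\},
$$

where $Q$ is symmetric and the feasible set $F$ is nonempty. The problem without equations is denoted by $(P)$, and $v(\cdot)$ denotes the optimal value of a problem.

Dualizing the constraints $x_i^2\le1$ of $(P)$ gives a Lagrangian dual $(D)$, which is equivalent to the basic SDP relaxation. Let $\lambda^*$ solve $(D)$, and let $Q^*=Q+\operatorname{diag}(\lambda^*)$ have nullity $r$ and least positive eigenvalue $\xi_{r+1}$. Xia, Sun, Li, and Zheng [22, Theorem 3.1] proved that a nonzero gap satisfies

$$
v(P)-v(D)\ \ge\ \xi_{r+1}\delta^2(\theta^*), \tag{1.1}
$$

where $\delta(\theta^*)$ is a distance recalled in section 3. They computed this estimate in polynomial time for fixed $r$ and extended it, with a smaller constant, to $(P_e)$. Related estimates for binary problems appear in [4, 15, 17, 24] and, with a weighted distance, in [20].

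The estimate (1.1) has two limitations. It can be a vanishing fraction of the gap, even when $r=1$ and $\xi_2=\lambda_i^*=1$ for all $i$ (Example 3.1). It also applies only to the basic relaxation. Much stronger bounds come from adding the inequalities of the reformulation-linearization technique (RLT), triangle inequalities, and other valid quadratic inequalities [1, 6]. The strengthened relaxations still have gaps, even for submodular objectives [23]. For the simplex, Xia, Sheu, Sun, and Li [21] tightened one such relaxation by enumerating the minimal vertex covers of a graph, of which there may be exponentially many.

We remove both limitations. The results are as follows.

1. Given a rational dual solution of any such relaxation, we compute a bound that closes a guaranteed fraction of the remaining gap, in polynomial time for fixed nullity (Theorem 3.1). More generally, the $(k+1)$st eigenvalue of the dual matrix can be used, with a running time exponent $O(k+1)$.
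2. For the basic relaxation, an estimate of the same family is never smaller than (1.1) (Proposition 3.1). It can be larger by a factor of order $n$.
3. The fraction cannot be increased unless P = NP, and the exponent cannot be made $o(r)$ under the exponential time hypothesis (Theorems 6.1 and 6.2). Both statements hold for optimal dual solutions of the SDP relaxation with RLT and triangle inequalities.

The closest earlier guarantee that we know is due to Guruswami and Sinop [12, 13]. For integer programs with a positive semidefinite objective, they obtain the ratio $(1+\varepsilon)/\min\{1,\lambda_k\}$, where $\lambda_k$ is the $k$th eigenvalue of the normalized objective matrix. Our fraction has the same form, and for the basic relaxation it may be viewed as a continuous counterpart of theirs. The main new point is that the terms $\lambda_i^*(1-x_i^2)$ may be replaced by an arbitrary quadratic that is nonnegative on the box. This changes the complexity: a running time $2^{O(k)}n^{O(1)}$ for a fixed accuracy, as in [13], is ruled out here by Theorem 6.2.

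We also use the classical idea of placing a grid on a few directions of negative curvature; see Vavasis [19], Cen and Xia [7], and Del Pia [9]. The error in these methods is absolute or relative to the range of the objective, and the range can be arbitrarily larger than the duality gap. Our main tool, Theorem 4.1, confines the search to polynomially many ellipsoids on which the nonconvexity is comparable to the gap.

Section 2 introduces dual certificates, and section 3 states the main result. Section 4 constructs the ellipsoids by cell enumeration, and section 5 uses them to compute the estimate. Section 6 proves the two lower bounds, and section 7 concludes.

We write $M[u]=u^TMu$, and $e$ is a vector of ones. The *matrix* of a quadratic function is half its Hessian. The norm $\|\cdot\|$ is Euclidean for vectors and spectral for matrices. We put $S=\{x\mid Ax=b\}$ and $\mathcal N=\ker A$, so that $S=\mathcal N=\mathbb R^n$ for $(P)$. The number of negative eigenvalues of the form $M$ restricted to $\mathcal N$ is $\iota(M)$. Running times refer to a Turing machine, and $L$ is the total encoding length of the input.

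## 2. SDP relaxations and dual certificates

### 2.1. Certificates

Let $\mathcal V$ be a family of quadratic functions that are nonnegative on $[-1,1]^n$ and that includes every $1-x_i^2$. Further typical members are the RLT products $(1\pm x_i)(1\pm x_j)$ and the triangle functions, such as $1+x_ix_j+x_ix_l+x_jx_l$. For a quadratic $h$, let $h^{\rm lin}(x,Y)$ be obtained by replacing $xx^T$ with $Y$. The corresponding relaxation of $(P)$ is

$$
(R_{\mathcal V})\qquad \min\{f^{\rm lin}(x,Y)\mid Y\succeq xx^T,\ h^{\rm lin}(x,Y)\ge0\ \text{ for } h\in\mathcal V\}.
$$

For $(P_e)$ one adds equations $h^{\rm lin}=0$ for some functions $h$ of degree at most two that vanish on $S$. Every dual feasible solution gives an object of the following kind, with $p$ a nonnegative combination of members of $\mathcal V$.

**Definition 2.1.** *A certificate is a triple $(\nu_0,q,p)$, where $\nu_0\in\mathbb R$, $q$ is a quadratic that is convex and nonnegative on $S$, $p$ is a quadratic that is nonnegative on $[-1,1]^n$, and*

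$$
f(x)=\nu_0+q(x)+p(x)\qquad\text{for all }x\in S. \tag{2.1}
$$

*Its gap is $G=v(P_e)-\nu_0=\min_F(q+p)$.*

For $(P)$ and finite $\mathcal V$, the moments of the uniform distribution on the box satisfy the Slater condition. Hence there is a certificate with $\nu_0=v(R_{\mathcal V})$. For the basic relaxation it is

$$
\nu_0=v(D),\qquad q(x)=Q^*[x-x^0],\qquad p(x)=\sum_i\lambda_i^*(1-x_i^2), \tag{2.2}
$$

where $Q^*x^0+c=0$.

We denote the matrices of $q$ and $p$ by $H$ and $B$. The eigenvalues of $H$ on $\mathcal N$ are

$$
0=\xi_1=\dots=\xi_r<\xi_{r+1}\le\cdots,
$$

with $\xi_j=\infty$ for $j>\dim\mathcal N$.

### 2.2. Forms with few negative eigenvalues

The following lemma replaces spectral decompositions by rational operations.

**Lemma 2.1.** *Let $M\succeq0$, let $E$ be positive semidefinite on $\mathcal N$, and let $\iota(E-M)\le k$. Then there are a subspace $Z$ of dimension at most $k$ and a $k\times n$ matrix $W$ such that*

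(i) $\min_{z\in Z}M[u-z]\le E[u]$ *for all $u\in\mathcal N$;*

(ii) $W^TW\preceq4M$, *and $E-M+W^TW$ is positive semidefinite on $\mathcal N$.*

*For rational data, both can be computed in polynomial time.*

*Proof.* Symmetric Gaussian elimination gives a subspace $\mathcal N'\subseteq\mathcal N$, of codimension at most $k$ in $\mathcal N$, on which $E-M$ is positive semidefinite. Take a basis of a complement. Replace each basis vector $z$ by $z-u'$, where $u'$ minimizes $E[z-u']$ over $\mathcal N'$. The new vectors span a complement $Z$ that is $E$-orthogonal to $\mathcal N'$. If $u=z+u'$ with $z\in Z$ and $u'\in\mathcal N'$, then

$$
M[u-z]=M[u']\le E[u']\le E[u].
$$

This proves (i).

Take an $M$-orthogonal basis of $Z$. Discard the vectors with $M[z_j]=0$ and scale the others so that $1\le M[z_j]\le4$. Put $R[u]=\sum_j(z_j^TMu)^2/M[z_j]$. For all $u\in\mathbb R^n$,

$$
0\le\min_{z\in Z}M[u-z]=M[u]-R[u].
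$$

Let $W$ have the rows $z_j^TM$, padded with zero rows. Then $R\preceq W^TW\preceq4R\preceq4M$, and (ii) follows from (i). All steps are Gaussian eliminations or scalings by powers of two. ∎

## 3. Estimation of duality gap

Fix a certificate. We call $w\in\mathbb R^n_+$ *compatible* with $p$ if

$$
B+\operatorname{diag}(w)\succeq0,\qquad B_{ii}\le w_i\quad(i=1,\dots,n). \tag{3.1}
$$

The vector $\beta e$ is compatible for every $\beta\ge\|B\|$, and $\lambda^*$ is compatible in (2.2). The second condition in (3.1) is automatic if $p$ is a nonnegative combination of the functions $1-x_i^2$ and of multilinear functions.

For an integer $0\le k\le n$, define

$$
\rho_k=\max\{t\in[0,1]\mid \iota(H-t\operatorname{diag}(w))\le k\}. \tag{3.2}
$$

The set in (3.2) is a closed interval containing $0$. If $w=0$, then $\rho_k=1$. Otherwise, comparison with $H-\xi_{k+1}I$ gives

$$
\rho_k\ge\min\{1,\ \xi_{k+1}/\max_i w_i\}. \tag{3.3}
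$$

In particular, $\rho_r>0$. For a quadratic $p'$, put

$$
\Gamma(p')=\min_{x\in F}\{q(x)+p'(x)\}.
$$

**Theorem 3.1.** *Let $(\nu_0,q,p)$ be a certificate for $(P_e)$ with gap $G$, and let $w$ be compatible with $p$.*

(i) *For every $k$,*

$$
G\ \ge\ \Gamma(\rho_kp)\ \ge\ \rho_kG .
$$

(ii) *Suppose that the instance, the certificate, $w$, and $\varepsilon\in(0,1)$ are rational. In time $(L/\varepsilon)^{O(k+1)}$ one can compute a number $\nu$ with*

$$
v(P_e)\ \ge\ \nu\ \ge\ \nu_0+(1-\varepsilon)\Gamma(\rho_kp)\ \ge\ \nu_0+(1-\varepsilon)\rho_kG. \tag{3.4}
$$

*If $\rho_kG>0$, the algorithm also returns $\hat x\in F$ with*

$$
\nu-\nu_0\ \ge\ (1-\varepsilon)\rho_k\,(f(\hat x)-\nu_0). \tag{3.5}
$$

Part (i) holds because $\rho_k(q+p)\le q+\rho_kp\le q+p$ on $F$. The substance is part (ii), since $\Gamma(\rho_kp)$ is the value of a nonconvex problem in $n$ variables and is needed to a relative accuracy. We prove it in section 5.

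Take $k=r$ and $w=\beta e$, with $\beta$ a close rational upper bound for $\|B\|$. Then (3.3) and (3.4) give the fraction stated in the abstract. The new bound exceeds $\nu_0$ whenever $G>0$.

*Remark* 3.1. An optimal certificate may be irrational, but the theorem does not require optimality. If a rational certificate has $\nu_0\ge v(R_{\mathcal V})-\eta$, then (3.4) gives

$$
\nu\ge v(R_{\mathcal V})+(1-\varepsilon)\rho_k\bigl(v(P_e)-v(R_{\mathcal V})\bigr)-\eta,
$$

where $\rho_k$ belongs to the certificate used.

We next compare with (1.1). In the notation of [22], let $J^*=\{i\mid\lambda_i^*>0\}$ and $C=\{x\mid Q^*x+c=0\}$, and put

$$
\Lambda(\theta)=\{y\in[-1,1]^n\mid y_i^2\ge1-\theta\text{ for }i\in J^*\},\qquad
\delta(\theta)=\operatorname{dist}(C,\Lambda(\theta)).
$$

Write $\underline\lambda=\min_{i\in J^*}\lambda_i^*$. The parameter $\theta^*\in(0,1)$ solves $\xi_{r+1}\delta^2(\theta^*)=\theta^*\underline\lambda$.

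**Proposition 3.1.** *Consider the certificate (2.2) for $(P)$, with $G>0$ and $r<n$. Put $\hat w_i=\min\{\lambda_i^*,\xi_{r+1}\}$ and $\hat p(x)=\sum_i\hat w_i(1-x_i^2)$. Then*

$$
G\ \ge\ \Gamma(\hat p)\ \ge\ \min_{\theta\in[0,1]}\{\xi_{r+1}\delta^2(\theta)+\theta\underline\lambda\}\ \ge\ \xi_{r+1}\delta^2(\theta^*).
$$

*Moreover, $\Gamma(\hat p)$ is the estimate of Theorem 3.1 for the minorant $\nu_0+q+\hat p$ of $f$, with $k=r$ and weights $\hat w$.*

*Proof.* Write $\xi=\xi_{r+1}$. The first inequality follows from $\hat p\le p$ on the box. The last assertion holds because (3.3) gives $\rho_r=1$ for the weights $\hat w$.

Let $x$ lie in the box and let $z$ be its projection on $C$. Then

$$
q(x)+\hat p(x)\ge\sum_i\bigl[\xi(x_i-z_i)^2+\hat w_i(1-x_i^2)\bigr].
$$

If $\lambda_i^*>\xi$, the $i$th summand is affine in $x_i$. We can therefore move $x_i$ to $1$ or $-1$ without increasing it. The resulting point $y$ satisfies

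$$
q(x)+\hat p(x)\ge\xi\|y-z\|^2+\sum_i\lambda_i^*(1-y_i^2)\ge\xi\delta^2(\theta)+\theta\underline\lambda,
$$

where $\theta=\max_{i\in J^*}(1-y_i^2)$. This proves the second inequality.

For the third, note that $\xi\delta^2(\theta)\ge\xi\delta^2(\theta^*)$ if $\theta\le\theta^*$, and that $\theta\underline\lambda\ge\xi\delta^2(\theta^*)$ otherwise. ∎

*Example* 3.1. Let $n$ be even and let $z=\frac35e$. Let $u$ have $n/2$ entries $\frac45$ and $n/2$ entries $-\frac45$. Put $C=z+\mathbb Ru$ and

$$
f(x)=\operatorname{dist}^2(x,C)+\sum_i(1-x_i^2).
$$

The pair $(z,\,zz^T+uu^T)$ is feasible for the basic relaxation and has value $0$. Hence $v(D)=0$, $\lambda^*=e$, $r=1$, and $\xi_2=1$. Minimizing $\|x-y\|^2+\sum_i(1-x_i^2)$ first over $x$ and then over $y\in C$ gives

$$
G=\frac n2\min_{s\in\mathbb R}\Bigl[(1-|\tfrac35+s|)^2+(1-|\tfrac35-s|)^2\Bigr]=\frac{4n}{25}.
$$

The estimate (1.1) equals $\theta^*<1$. In Theorem 3.1 we have $\rho_1=1$ for $w=e$, so the new estimate equals $4n/25$.

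## 4. Cell enumeration and a covering by ellipsoids

A point at which $q+p$ is small lies near a low-dimensional affine set and has a small value of $p$. We cover all such points by ellipsoids, possibly degenerate, whose matrices convexify $p$.

The hyperplane arrangement of [22] records the signs of the coordinates. Ours records the orders of magnitude of the slacks $1\pm x_i$ and of the derivatives $\partial_ip$. Nonnegativity of $p$ is then used in two ways: large slacks limit the negative curvature, and a large derivative forces a small slack.

**Theorem 4.1.** *Let $p$ be a quadratic with matrix $B$ that is nonnegative on $[-1,1]^n$. Let $d\in\mathbb R^n_+$ and $\Omega=\operatorname{diag}(d_1^2,\dots,d_n^2)$ satisfy $-\Omega\preceq B\preceq\Omega$. For an affine set $C$ of dimension at most $k$ and $\tau>0$, put*

$$
X=\Bigl\{x\in[-1,1]^n\ \Big|\ p(x)\le\tau^2,\ \min_{z\in C}\Omega[x-z]\le\tau^2\Bigr\}.
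$$

*For rational $p,d,C,\tau$, one can compute in time $L^{O(k+1)}$ a list of pairs $(\bar x,M)$, each of size $L^{O(1)}$, with $M\succeq0$ and $B+M\succeq0$, such that every $x\in X$ satisfies*

$$
M[x-\bar x]\le(35n\tau)^2 \tag{4.1}
$$

*for some pair in the list.*

*Proof.* Let $J=\{i\mid d_i>0\}$. The rows of $B$ outside $J$ vanish. Put

$$
\tilde B=\bigl(B_{ij}/(d_id_j)\bigr)_{i,j\in J},\qquad \tilde u=(d_iu_i)_{i\in J}\quad(u\in\mathbb R^n).
$$

Then $\|\tilde B\|\le1$, $B[u]=\tilde B[\tilde u]$, and $\Omega[u]=\|\tilde u\|^2$. Let $\Phi$ consist of the affine functions

$$
\alpha_i^\pm(x)=d_i(1\pm x_i),\qquad \beta_i(x)=\frac{\partial_ip(x)}{2d_i}\qquad(i\in J).
$$

We have $\beta_i(x+u)-\beta_i(x)=(\tilde B\tilde u)_i$. Consequently,

$$
|\varphi(x+u)-\varphi(x)|\le\|\tilde u\|\qquad(\varphi\in\Phi). \tag{4.2}
$$

*Step 1: the arrangement.* Let $\ell\ge3$ be the least integer such that $|\varphi|+\tau<2^\ell\tau$ on the box for all $\varphi\in\Phi$. Partition $C$ according to the signs, in $\{-,0,+\}$, of the functions

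$$
\varphi\pm2^j\tau\qquad(\varphi\in\Phi,\ 0\le j\le\ell).
$$

There are $h\le6n(\ell+1)=L^{O(1)}$ such functions, so the partition has at most $(2h+1)^k$ classes [10]. We list the classes by inserting one function at a time and testing each extended sign vector by linear programming. This also gives a rational point $\bar z$ of size $L^{O(1)}$ in each class.

*Step 2: the pairs.* Fix $\bar z$. Call $\varphi$ *large* if $|\varphi(\bar z)|\ge8\tau$, and *small* otherwise. Put $a_i=\min\{\alpha_i^+(\bar z),\alpha_i^-(\bar z)\}$ and

$$
T_1=\{i\in J\mid\beta_i\text{ is large}\},\qquad
U=\{i\in J\setminus T_1\mid a_i\ge8\tau\},\qquad T=J\setminus U.
$$

For $i\in T$, let $\gamma_i=\max\{1,|\beta_i(\bar z)|/(8\tau)\}$. Set $\bar x_i=-\operatorname{sign}\beta_i(\bar z)$ for $i\in T_1$, and $\bar x_i=\bar z_i$ otherwise. Define $M\succeq0$ by

$$
M[u]=9\tau^2\sum_{i\in U}\frac{\tilde u_i^2}{a_i^2}
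+\sum_{i\in T}\Bigl(2\gamma_i^2\tilde u_i^2+\frac{(\tilde B\tilde u)_i^2}{\gamma_i^2}\Bigr). \tag{4.3}
$$

Include $(\bar x,M)$ in the list if $B+M\succeq0$.

Now fix $x\in X$ and $z\in C$ with $\Omega[x-z]\le\tau^2$, and let $\bar z$ represent the class of $z$. We show that its pair is included and satisfies (4.1).

By (4.2), $|\varphi(x)-\varphi(z)|\le\tau$, and hence $|\varphi(z)|<2^\ell\tau$. If $\varphi$ is large, the definition of the classes gives $\varphi(z)/\varphi(\bar z)\in[\frac12,2]$. If $\varphi$ is small, it gives $|\varphi(z)|<8\tau$. Therefore

$$
\frac38\le\frac{\varphi(x)}{\varphi(\bar z)}\le\frac{17}8\quad(\varphi\text{ large}),\qquad
|\varphi(x)-\varphi(\bar z)|\le17\tau\quad(\varphi\text{ small}). \tag{4.4}
$$

*Step 3: the pair is included.* For $i\in U$, both $\alpha_i^\pm$ are large, so $\alpha_i^\pm(x)\ge a_i/3$. Let $u$ be supported on $U$, with $9\sum_{i\in U}\tilde u_i^2/a_i^2\le1$. Then both $x\pm u$ lie in the box, and

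$$
0\le\tfrac12\bigl(p(x+u)+p(x-u)\bigr)=p(x)+B[u]\le\tau^2+B[u].
$$

For arbitrary $u$, split $\tilde u=\tilde u_U+\tilde u_T$ according to the supports. By homogeneity, the last inequality gives

$$
\tilde B[\tilde u_U]\ge-9\tau^2\sum_{i\in U}\tilde u_i^2/a_i^2 .
$$

We also have the identity

$$
B[u]=\tilde B[\tilde u_U]+2\sum_{i\in T}\tilde u_i(\tilde B\tilde u)_i-\tilde B[\tilde u_T].
$$

Its last two terms are controlled by

$$
2\tilde u_i(\tilde B\tilde u)_i\ge-\gamma_i^2\tilde u_i^2-(\tilde B\tilde u)_i^2/\gamma_i^2,
\qquad
\tilde B[\tilde u_T]\le\sum_{i\in T}\gamma_i^2\tilde u_i^2 .
$$

Thus $B[u]\ge-M[u]$ for all $u$.

*Step 4: the ellipsoid contains $x$.* Put $u=x-\bar x$.

If $i\in U$, apply (4.4) to the slack that attains $a_i$. This gives $|\tilde u_i|\le\frac98a_i$.

Let $i\in T\setminus T_1$. Since $\alpha_i^\pm(x)\ge0$, (4.4) shows that a large slack is positive at $\bar z$. As $a_i<8\tau$, one of $\alpha_i^\pm$ must be small. Hence $|\tilde u_i|\le17\tau$.

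Let $i\in T_1$, and assume by symmetry that $\beta_i(\bar z)>0$. Then $\bar x_i=-1$ and $\beta_i(x)\ge3\tau\gamma_i$. Put $s=\min\{\tau,\alpha_i^+(x)\}$. Decreasing $x_i$ by $s/d_i$ keeps the point in the box, so

$$
0\le p(x)-2s\beta_i(x)+s^2\tilde B_{ii}\le2\tau^2-6s\tau\gamma_i .
$$

Thus $s\le\tau/(3\gamma_i)<\tau$, and $|\tilde u_i|=\alpha_i^+(x)\le\tau/(3\gamma_i)$. By (4.4), $\alpha_i^+$ cannot be large. Hence $d_i|\bar x_i-\bar z_i|=|\alpha_i^+(\bar z)|<8\tau$.

The last bound gives $\Omega[\bar x-\bar z]\le64n\tau^2$. Combining these facts with (4.2) and (4.4), we obtain, for all $i\in T$,

$$
|\tilde u_i|\le\frac{17\tau}{\gamma_i},\qquad
|(\tilde B\tilde u)_i|=|\beta_i(x)-\beta_i(\bar x)|\le17\tau\gamma_i+8\sqrt n\,\tau\le25\sqrt n\,\tau\gamma_i .
$$

In (4.3), an index of $U$ therefore contributes at most $12\tau^2$, and an index of $T$ at most $(578+625n)\tau^2$. The total is at most $1203n^2\tau^2$, which proves (4.1). ∎

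## 5. Computation of the duality gap estimate

We prove a statement slightly more general than Theorem 3.1 requires.

**Theorem 5.1.** *Let $q$ and $p$ be as in Definition 2.1. Suppose that a diagonal matrix $\Omega\succeq0$ and a number $K\ge1$ satisfy*

$$
-\Omega\preceq B\preceq\Omega,\qquad \iota(KH-\Omega)\le k,\qquad \iota(H+B)\le k. \tag{5.1}
$$

*Put $g=q+p$ and $\Gamma=\min_Fg$. For rational data and rational $\varepsilon\in(0,1)$, one can decide whether $\Gamma=0$ in time $(KL/\varepsilon)^{O(k+1)}$. If $\Gamma>0$, one can find within the same time a point $\hat x\in F$ with $g(\hat x)\le(1+\varepsilon)\Gamma$.*

*Proof.* Round each positive entry of $\Omega$ up to a power of four, and multiply $K$ by four. This preserves (5.1) and makes the square roots of the entries rational.

Let $x^0$ minimize $q$ on $S$, so that $q(x)\ge H[x-x^0]$ on $S$. Apply Lemma 2.1(i) with $E=KH$ and $M=\Omega$. The affine set $C=x^0+Z$ has dimension at most $k$, and

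$$
\min_{z\in C}\Omega[x-z]\le Kq(x)\qquad(x\in S). \tag{5.2}
$$

A quadratic program over a rational polytope has a minimizer of polynomial size [18]. We can therefore fix $\eta=2^{-L^{O(1)}}$ such that either $\Gamma=0$ or $2\eta\le\Gamma\le1/\eta$.

For each power of two $\tau$ with $K\eta\le\tau^2\le4K/\eta$, carry out the following steps.

(i) Compute the list of Theorem 4.1.

(ii) For each pair $(\bar x,M)$, apply Lemma 2.1(ii) with $E=H+B+M$. This is allowed by (5.1) and $B+M\succeq0$. It gives a $k\times n$ matrix $W$ such that $W^TW\preceq4M$ and $H+B+W^TW$ is positive semidefinite on $\mathcal N$.

(iii) Put $h=\varepsilon\tau/((k+1)K)$. For each pair and each $y\in h\mathbb Z^k$ with $\|y\|_\infty\le70n\tau+h$, solve

$$
\min_{x\in F}\ g(x)+\|W(x-\bar x)-y\|^2. \tag{5.3}
$$

Among all minimizers found, let $\hat x$ have the least value of $g$.

The objective in (5.3) is convex on $S$, so each such problem can be solved exactly in polynomial time [14]. There are $L^{O(1)}$ values of $\tau$, at most $L^{O(k+1)}$ pairs for each value, and $O(n(k+1)K/\varepsilon)^k$ grid points for each pair. This gives the stated running time.

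Put $\Gamma'=\max\{\Gamma,\eta\}$. One of the values of $\tau$ satisfies $K\Gamma'\le\tau^2\le4K\Gamma'$. Let $x^*$ minimize $g$ on $F$. Both $q(x^*)$ and $p(x^*)$ are at most $\Gamma$, so (5.2) shows that $x^*$ lies in the set $X$ of Theorem 4.1. Hence some pair satisfies

$$
\|W(x^*-\bar x)\|^2\le4M[x^*-\bar x]\le(70n\tau)^2 .
$$

The grid point nearest to $W(x^*-\bar x)$ is thus tried in step (iii). Evaluating the corresponding objective (5.3) at $x^*$ yields

$$
g(\hat x)\le\Gamma+\frac{kh^2}4\le\Gamma+\frac{\varepsilon\tau^2}{4K}\le\Gamma+\varepsilon\Gamma'.
$$

If $\Gamma=0$, then $g(\hat x)\le\eta$. Otherwise $2\eta\le g(\hat x)\le(1+\varepsilon)\Gamma$. ∎

*Proof of Theorem* 3.1(ii). We first find a rational $t$ with

$$
(1-\varepsilon/2)\rho_k\le t\le\rho_k .
$$

Restrict $H$ and $\operatorname{diag}(w)$ to a rational complement, in $\mathcal N$, of the common kernel of their restrictions to $\mathcal N$. There, $\det(H-t\operatorname{diag}(w))$ is a polynomial in $t$ with coefficients of polynomial size, and it is nonzero at $t=-1$. If $0<\rho_k<1$, the inertia changes at $\rho_k$, so $\rho_k$ is a root. By Cauchy's root bound, either $\rho_k=0$ or $\rho_k\ge2^{-L^{O(1)}}$. Bisection with exact inertia tests therefore finds $t$ in polynomial time.

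Let $\Omega_0=t\operatorname{diag}(w)$. A positive semidefinite matrix of order $n$ is at most $n$ times its diagonal part. Hence (3.1) gives

$$
0\preceq tB+\Omega_0\preceq2n\Omega_0 .
$$

Moreover, $\iota(H+tB)\le\iota(H-\Omega_0)\le k$. So $q$ and $tp$ satisfy (5.1) with $\Omega=2n\Omega_0$ and $K=2n$.

Apply Theorem 5.1 with accuracy $\varepsilon/2$. If $\Gamma(tp)=0$, then $\Gamma(\rho_kp)=0$, and we return $\nu=\nu_0$. Otherwise we return

$$
\nu=\nu_0+\frac{q(\hat x)+tp(\hat x)}{1+\varepsilon/2}\ \le\ \nu_0+\Gamma(tp)\ \le\ v(P_e).
$$

Since $(1-\varepsilon/2)/(1+\varepsilon/2)\ge1-\varepsilon$, we have

$$
\nu-\nu_0\ge(1-\varepsilon)\bigl(q(\hat x)+\rho_kp(\hat x)\bigr).
$$

The last factor is at least $\Gamma(\rho_kp)$ and at least $\rho_k(f(\hat x)-\nu_0)$. This proves (3.4) and (3.5). ∎

*Remark* 5.1. Any quadratic program over a polytope takes the form $(P_e)$ after slack variables are introduced and scaled. Products of slacks are then nonnegative on the box. Theorem 3.1 therefore also applies to the SDP relaxation with RLT inequalities of such a program.

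## 6. Limits of the reduction

Fix an even integer $m\ge2$. Let $(R_m)$ be the relaxation $(R_{\mathcal V})$ of $(P)$ in which $\mathcal V$ consists of all quadratics that are nonnegative on the box and involve at most $m$ variables. For $m\ge4$, this includes all RLT and triangle inequalities.

The certificates constructed below use only the functions $1-x_i^2$ and RLT products, and they satisfy $\nu_0=v(R_m)$. They are therefore optimal for every relaxation between the SDP relaxation with RLT inequalities and $(R_m)$.

### 6.1. Two auxiliary constructions

The first construction is the familiar parity obstruction; compare [11]. Let $(s_0,\dots,s_m)$ be a centered Gaussian vector with unit variances and all covariances equal to $-1/m$. Then $\sum_js_j=0$ almost surely.

**Lemma 6.1.** *If each coordinate of a random vector $x$ is a constant in $[-1,1]$ or one of the $s_j$, then $(\mathbb Ex,\mathbb Exx^T)$ is feasible for $(R_m)$.*

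*Proof.* The semidefinite constraint is clear. Consider the following distribution on $\{-1,1\}^m$. With probability $(m-1)/m$, take a uniform vector with zero sum; otherwise take a uniform vector. The means are zero and the covariances are $-1/m$. Thus any $m$ coordinates of $x$ have the first and second moments of a distribution on the box. ∎

The second construction uses the hardness of label cover [2, 16], in the following form. For every $\gamma>0$ there is an integer $R$ for which the following problem is NP-hard. One is given a bipartite graph with a map $\pi_{ij}:\{1,\dots,R\}\to\{1,\dots,R\}$ on each edge $(i,j)$. A labeling $(a_i)$ of the vertices satisfies $(i,j)$ if $\pi_{ij}(a_i)=a_j$. One must distinguish instances in which some labeling satisfies every edge from those in which none satisfies more than a fraction $\gamma$ of the edges.

The encoding below is of a standard kind; compare [3, 5].

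**Lemma 6.2.** *For every fixed $\tau>0$, it is NP-hard to distinguish the following two cases for a rational subspace $\mathcal H\subseteq\mathbb R^N$:*

(a) $\mathcal H$ *contains a vector of $\{-1,1\}^N$;*

(b) $\|h\|\le\tau\sqrt N\|h\|_\infty$ *for all $h\in\mathcal H$.*

*Proof.* Choose $\gamma>0$ and an integer $T$ with $\gamma+1/(T+1)\le\tau^2$. Take a label cover instance without isolated vertices. Consider families of vectors $y_i\in\mathbb R^R$, one for each vertex, such that

$$
y_j(a')=\sum_{a:\,\pi_{ij}(a)=a'}y_i(a)
$$

for all edges $(i,j)$ and labels $a'$. For every edge $(i,j)$ and every $\sigma\in\{-1,1\}^R$, list $\sigma^Ty_i$ once and $\sigma^Ty_j$ exactly $T$ times. The resulting vectors $h$ form $\mathcal H$. A labeling that satisfies every edge gives (a), by taking the $y_i$ to be the corresponding coordinate vectors.

Suppose that no labeling satisfies more than a fraction $\gamma$, and let $\|h\|_\infty\le1$. Then $\|y_i\|_1\le1$ for every vertex. Label the vertices independently, giving $i$ the label $a$ with probability at least $|y_i(a)|$. The edge $(i,j)$ is satisfied with probability at least

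$$
\sum_{a'}|y_j(a')|\sum_{a:\,\pi_{ij}(a)=a'}|y_i(a)|\ \ge\ \|y_j\|^2 .
$$

Thus $\|y_j\|^2$ has average at most $\gamma$ over the edges. The average of $(\sigma^Ty_j)^2$ over $\sigma$ is $\|y_j\|^2$, so $\|h\|^2/N\le1/(T+1)+\gamma\le\tau^2$. ∎

### 6.2. The fraction of the gap

**Theorem 6.1.** *Fix rationals $\mu,\varepsilon>0$ with $\mu+\varepsilon\le1$. Consider rational instances of $(P)$ given with a rational certificate such that*

$$
p(x)=\sum_i(1-x_i^2),\qquad r=m,\qquad \xi_{r+1}\ge\mu,\qquad \nu_0=v(R_m).
$$

*On this class it is NP-hard to find $\nu$ with $\nu_0+(\mu+\varepsilon)G\le\nu\le v(P)$.*

On the same class, Theorem 3.1 with $w=e$ attains every fixed fraction below $\mu$ in polynomial time. In particular, unless P = NP, the fraction in (3.4) cannot be raised to $\min\{1,\rho_k+\varepsilon\}$ for any fixed $k\ge2$.

*Proof.* Choose a rational $\tau\in(0,\frac1{10}]$ with $(\mu+\varepsilon)(1-16\tau^2)\ge\mu+\varepsilon/2$. Take $\mathcal H\subseteq\mathbb R^N$ from Lemma 6.2. By repeating coordinates we may assume $N>2/\varepsilon$.

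Put $\zeta=\tau/(2m)$ and $N'=\lceil N/\zeta\rceil$. In $\mathbb R^N\times\mathbb R\times(\mathbb R^{N'})^m$, define

$$
C=\Bigl\{(s_0e,\ s_0,\ s_1e,\dots,s_me)\ \Big|\ \sum_{j=0}^ms_j=0\Bigr\},\qquad C'=C+(\mathcal H\times\{0\}).
$$

Let $\nu_0=0$ and $f=q+p$, where

$$
q(x)=\mu\operatorname{dist}^2(x,C)+N\zeta^{-2}\operatorname{dist}^2(x,C').
$$

Then $r=\dim C=m$ and $\xi_{r+1}\ge\mu$. Inserting the Gaussian vector in the definition of $C$ gives a random point with $\mathbb Ef=0$. By Lemma 6.1 and weak duality, $v(R_m)=0$.

In case (a), take $h\in\mathcal H\cap\{-1,1\}^N$ and signs $s_1,\dots,s_m$ with zero sum. The point $(h,0,s_1e,\dots,s_me)$ shows that $v(P)\le\mu N+1$.

In case (b), let $x$ lie in the box with $f(x)\le N$. Then $x$ is within distance $\zeta$ of a point

$$
(h+s_0e,\ s_0,\ s_1e,\dots,s_me),\qquad h\in\mathcal H,\quad\textstyle\sum_js_j=0 .
$$

Each of the last $m$ blocks of $x$ has a coordinate with $1-|x_i|\le1-x_i^2\le N/N'\le\zeta$. Hence each of $s_1,\dots,s_m$ is within $2\zeta$ of $\pm1$, and $s_0$ is within $\tau$ of an even integer. Since $|s_0|\le1+\zeta$, we get $|s_0|\le\tau$, and then $\|h\|_\infty\le2$.

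By (b), the first block of $x$ has norm at most $2\tau\sqrt N+\tau\sqrt N+\zeta\le4\tau\sqrt N$. It follows that $v(P)\ge(1-16\tau^2)N$.

A number $\nu$ as in the statement is thus at most $\mu N+1$ in case (a). In case (b) it is at least $(\mu+\varepsilon/2)N>\mu N+1$. ∎

### 6.3. The exponent of the running time

Under the exponential time hypothesis (ETH), no algorithm decides whether a graph with $N$ vertices has a clique of size $k$ in time $\psi(k)N^{o(k)}$, for any computable function $\psi$ [8].

**Theorem 6.2.** *Fix a rational $\alpha\in(0,1]$. Consider rational instances of $(P)$ given with a rational certificate such that $p$ is a sum of functions $1-x_i^2$ and RLT products, and*

$$
\|B\|=1,\qquad \xi_{r+1}\ge1,\qquad \nu_0=v(R_m).
$$

*Under ETH, no algorithm finds $\nu$ with $\nu_0+\alpha G\le\nu\le v(P)$ on this class in time $\psi(r)L^{o(r)}$, for any computable function $\psi$.*

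On this class $\rho_r=1$ for $w=e$, so Theorem 3.1 attains every fixed fraction $\alpha<1$ in time $L^{O(r+1)}$.

*Proof.* Take a graph on $\{1,\dots,N\}$ and an integer $2\le k\le N$. A *conflict* is a pair $\kappa=((j,a),(l,a'))$, with $1\le j<l\le k$, in which the vertices $a$ and $a'$ are equal or nonadjacent.

We use variables $s_0,\dots,s_m\in[-1,1]$, together with the following variables in $[0,2]$:

- $u_{ja}$ for $1\le j\le k$ and $1\le a\le2N$;
- $t_{ja}$ for $1\le j\le k$ and $1\le a\le N$;
- $y_\kappa$ for each conflict $\kappa$;
- one variable $\sigma$.

A translation turns this domain into $[-1,1]^n$. Put $\zeta=\alpha/(100nN^2)$ and consider the equations

$$
\begin{aligned}
u_{j,2a}+u_{j,2a'}-2u_{j,a+a'}&=\frac{(a-a')^2}{2N^2} &&(1\le j\le k,\ 1\le a<a'\le N),\\
\sum_at_{ja}&=\zeta\sigma &&(1\le j\le k),\\
y_\kappa+t_{ja}+t_{la'}&=\zeta\sigma &&(\kappa=((j,a),(l,a'))\text{ a conflict}),\\
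\sum_is_i&=\sigma .
\end{aligned}\tag{6.1}
$$

Let $C$ be the set of real solutions for which $t_{ja}=\zeta\sigma/N$ for all $j,a$, and for which each map $a\mapsto u_{ja}-a^2/(4N^2)$ is affine. It is parametrized by $s$ and by $k$ affine maps, so $\dim C=2k+m+1$.

Let $\mathcal E(x)$ be the sum of the squared residuals of (6.1). Set $\nu_0=0$ and $f=q+p$, where

$$
q=\operatorname{dist}^2(\cdot,C)+\zeta^{-4}\mathcal E,\qquad
p=\sum_{i=0}^m(1-s_i^2)+\sum_{j=1}^k\sum_{a=1}^Nu_{j,2a}t_{ja}.
$$

Then $r=2k+m+1$, $\xi_{r+1}\ge1$, and $\|B\|=1$. Take $s$ Gaussian as in Lemma 6.1, $u_{ja}=a^2/(4N^2)$, and all other variables zero. This random point lies in $C$ and has $\mathbb Ef=0$. Hence $v(R_m)=0$.

Suppose that $a_1,\dots,a_k$ form a clique. Take signs $s_i$ with sum $\sigma=1$, and put $u_{ja}=(a-2a_j)^2/(4N^2)$. Put $t_{ja}=\zeta$ for $a=a_j$ and $t_{ja}=0$ otherwise. Then (6.1) holds with every $y_\kappa\in\{0,\zeta\}$, and $p=0$. This point differs by at most $\zeta$ in each coordinate from the point of $C$ with the same $s$ and $u$. Thus

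$$
v(P)\le n\zeta^2 .
$$

Conversely, suppose that $f(x)<\omega:=\zeta/(80N^2)$ at a feasible point. Every residual in (6.1) is then at most $\zeta^2$ in absolute value. Since $\sum_i(1-|s_i|)<\omega$, the number $\sigma\in[0,2]$ is within $\omega+\zeta^2$ of an odd integer. Hence $|\sigma-1|\le0.01$.

For each $j$, let $a_j$ minimize $u_{j,2a}$. The first group of equations gives $u_{j,2a}+u_{j,2a_j}\ge1/(4N^2)$ for $a\ne a_j$, and so $u_{j,2a}\ge1/(8N^2)$. Therefore

$$
\sum_{a\ne a_j}t_{ja}\le8N^2\omega=\frac\zeta{10},\qquad
t_{ja_j}\ge\zeta\sigma-\zeta^2-\frac\zeta{10}\ge0.8\,\zeta .
$$

Every conflict satisfies $t_{ja}+t_{la'}\le\zeta\sigma+\zeta^2\le1.02\,\zeta$. Thus no two of the pairs $(j,a_j)$ form a conflict, and $a_1,\dots,a_k$ is a clique.

A number $\nu$ as in the statement is therefore at most $n\zeta^2$ if there is a clique of size $k$, and at least $\alpha\omega>n\zeta^2$ otherwise. Since $L=N^{O(1)}$ and $r=2k+m+1$, the theorem follows. ∎

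## 7. Conclusions

The gap reduction of [22] does not depend on the special form of the Lagrangian terms $\lambda_i^*(1-x_i^2)$. For a rational dual certificate of fixed nullity, any SDP bound strengthened by quadratic inequalities valid on the box can be raised in polynomial time by an explicit fraction of its gap. The method allows linear equations and also produces a feasible point with a matching guarantee. Under the complexity assumptions of section 6, neither the fraction nor the order of the exponent can be improved in general.

These are worst-case results. The constants in the enumeration are large, and we have not tested the method numerically. The fraction also depends on the certificate and the weights. It would be useful to know how to choose, among the optimal dual solutions of a strengthened relaxation, one that maximizes $\rho_k$.
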